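# WEDGELETS WITHOUT THE PREMISE: EXACT FITTING OF EDGES IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

The wedgelet estimator of an $n$-by-$n$ image minimizes a penalized sum of squares over a dictionary of about $\delta^{-2}$ atoms, where $\delta\le 1/n$ is a subpixel resolution. Its fast computation has rested on a premise: that the inner products of the data with all the atoms can be approximated quickly. We ask what the estimator costs if it is computed *exactly*, and whether one must go through the dictionary at all.

For arbitrary data we compute all the inner products exactly in $n\delta^{-3/2}+\delta^{-2}$ operations, up to logarithms. At pixel resolution this lowers the best known exponent of $n$ from $8/3$ to $5/2$.

For noisy data much more is true. Whatever the underlying bounded image, a randomized algorithm finds the exact minimizer over the *continuum* of all edge positions in expected time $O(n^2\log^8 n)$, against about $n^4$ by earlier methods. The reason is that Gaussian noise leaves few edges in contention for the best fit.

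*Key words and phrases.* Wedgelets, edgelets, subpixel resolution, fast algorithms, Hough transform, smoothed analysis.

## 1. Introduction.

Let $f$ be a bounded function on the unit square, let $n\ge 4$ be a power of two, and let $\tilde f$ be the $n$-by-$n$ array of pixel averages of $f$. We observe

$$y(i,j)=\tilde f(i,j)+z(i,j),\qquad 0\le i,j<n,\tag{1.1}$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$.

Donoho [8] proposed the following estimator. Mark vertices at spacing $\delta=1/(nq)$ around each dyadic square, where $q$ is a power of two. A segment joining two vertices of a square is an *edgelet*, and the indicator of a piece that it cuts off is a *wedgelet*. There are $N\asymp\delta^{-2}\log n$ of these. Partition the image into dyadic squares no smaller than a pixel, and split some of the squares once along an edgelet. The estimator $\hat f^*$ is the least-squares fit on a partition $\mathscr P$ of this kind that minimizes

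$$\|y-\operatorname{Proj}_{\mathscr P}y\|^2+\lambda\,\#\mathscr P .\tag{1.2}$$

Here the projection is onto the span of the pixel averages of the indicators of the pieces. We also allow $\delta=0$, meaning that every chord of a dyadic square is an edgelet.

1.1. *The premise.* Once a best edgelet is known in every square, the tree pruning algorithm of [8], Section 6, minimizes (1.2) in $O(n^2)$ operations. In [8] the best edgelets are read off from the *wedgelet analysis*, the list of inner products of $y$ with all wedgelets. That paper takes as its "Major Premise" that the list can be approximated in $O(N\log N)$ operations.

Two difficulties remain even if the premise is granted. First, the risk bounds concern the exact minimizer. Misplacing an edge of $L$ pixels by a fraction $\varepsilon$ of a pixel can alter the computed criterion by order $\varepsilon L$, while $\lambda$ is only of order $\sigma^2\log n$. Second, the risk bounds assume $\delta=n^{-\beta}$ with $\beta>4/3$. The list then has more than $n^{8/3}$ entries, although there are only $n^2$ data.

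1.2. *The cost of exactness.* This suggests two questions.

1. *Analysis.* How quickly can the wedgelet analysis be computed with no approximation?
2. *Estimation.* Can $\hat f^*$ be found exactly in less time than it takes to write the analysis down?

Theorem 3.1 gives a new bound for the first, and Theorem 7.1 answers the second affirmatively. The table shows the cost of the exact $\hat f^*$, omitting logarithms. The earlier bounds are the best we can extract from the literature; see Section 8.2.

| Resolution | Dictionary size | Earlier methods | Any data (Theorem 3.1) | Noisy data (Theorem 7.1) |
|---|---|---|---|---|
| $\delta=1/n$ | $n^2$ | $n^{8/3}$ | $n^{5/2}$ | $n^2$ |
| $\delta=n^{-4/3}$ | $n^{8/3}$ | $n^{28/9}$ | $n^3$ | $n^{7/3}$; $n^2$ for the image classes of [8] |
| $\delta=0$ | infinite | $n^4$ | not applicable | $n^2$ |

Thus, for noisy data, unlimited subpixel resolution costs only logarithmic factors more than reading the image.

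1.3. *Conventions.* We count operations on real numbers. We allow arithmetic, comparisons, the logarithms and roots of unity needed for tables and Fourier transforms, and integer parts of numbers of size polynomial in $n$ and $q$. From Section 4 on we also draw random indices and, as is usual in computational geometry, extract roots of polynomials of bounded degree. The letter $C$ denotes an absolute constant, which may change from line to line. In cost bounds we put $q=0$ when $\delta=0$.

## 2. Wedges.

Fix a dyadic square and rescale it to $[0,L]^2$, with unit pixels and coordinates $(x,t)$. We identify an array with a step function, zero outside the square. For a line $t=b+sx$, let $w(i,j)$ be the area of the part of pixel $(i,j)$ below the line. Write $y^\circ,w^\circ$ for the arrays with their means over the square removed, and put

$$D=\|w^\circ\|,\qquad X=\frac{\langle y^\circ,w\rangle}{D}=\frac{\langle y,w^\circ\rangle}{D}.\tag{2.1}$$

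Splitting along the line lowers the residual sum of squares by $X^2$. So a best edgelet is one that maximizes $|X|$. If $L=1$, splitting gains nothing.

LEMMA 2.1. *Let $s\ne0$, and put $\xi(p)=b+sp_1-p_2$ for $p\in\{0,\dots,L\}^2$. Then*

$$2s\,w(i,j)=\xi_+^2(i+1,j)-\xi_+^2(i,j)-\xi_+^2(i+1,j+1)+\xi_+^2(i,j+1).\tag{2.2}$$

PROOF. Integrate $(b+sx-j)_+-(b+sx-j-1)_+$ over $i\le x\le i+1$. □

We also need sums along digital paths that stay near a line. Put $P(k)=\lfloor k^2/(2U)\rfloor$ and

$$\pi_i(a,b)=b+P(a+i)-P(a)-P(i).$$

LEMMA 2.2. *Let $U\ge2$, and let $F(i,m)$ be given for $0\le i<U$, $|m|\le4U$. For integers $|a|\le2U$ and $0\le b\le U$ we have $|\pi_i(a,b)-b-ai/U|\le2$. All the sums*

$$R(a,b)=\sum_{i<U}F(i,\pi_i(a,b))$$

*can be computed in $O(U^2\log U)$ operations.*

PROOF. The inequality follows from $(a+i)^2-a^2-i^2=2ai$. Put $F^\sharp(i,m)=F(i,m-P(i))$, and zero where this is undefined. Then

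$$R(a,b)=\sum_{|k|\le3U}F^\sharp\bigl(k-a,\;b-P(a)+P(k)\bigr).$$

This is a value of the correlation of $F^\sharp$ with the digital parabola $\{(k,P(k))\}$. Both arrays have size $O(U)\times O(U)$, so the fast Fourier transform applies. □

## 3. Exact wedgelet analysis.

THEOREM 3.1. *For every array $y$ and every dyadic $0<\delta\le1/n$, the exact wedgelet analysis and the estimate $\hat f^*$ can be computed deterministically in*

$$O\bigl(n\delta^{-3/2}\log^2n+N\bigr)$$

*operations.*

3.1. *Reduction to lattice sums.* For an array $g$ on $\{0,\dots,L\}^2$, call $\sum_{\xi(p)>0}g(p)$ its *half-plane sum*. By (2.2),

$$2s\langle y,w\rangle=\sum_p g(p)\,\xi_+^2(p),$$

where $g(p)$ is a signed sum of the four values of $y$ around $p$. Expanding the square expresses this through the half-plane sums of the six arrays $g(p)p_1^\mu p_2^\nu$, $\mu+\nu\le2$.

The norms $\|w\|^2$ needed in (2.1) are obtained in the same way. Squaring (2.2) gives products $\xi_+^2(p+o)\,\xi_+^2(p+o')$ with $o,o'\in\{0,1\}^2$. The difference $\xi(p+o)-\xi(p+o')$ does not depend on $p$. Each product is therefore a quartic in $p$ times the indicator that one fixed corner has $\xi>0$. Again a bounded number of arrays suffices.

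Horizontal and vertical edgelets are handled by running sums. By the symmetries of the square, it remains to find the half-plane sums of a given $g$ for edgelets that leave a point $(u,0)$, $0\le u<L$, with slope $s>0$.

The row $p_2=0$ contributes a running sum. Any other contributing point has the form $p=(u+d,t)$, where

$$0<d\le L,\qquad u+d\in\mathbb Z,\qquad t\in\{1,\dots,L\},\tag{3.1}$$

and such a point contributes exactly when $t/d<s$. We set $g=0$ outside its domain.

3.2. *Logarithmic bins.* Suppose $L>q$, and put $K=L^{3/2}q^{1/2}$. Assign the displacement $(d,t)$ to the bin

$$\lfloor K\log t\rfloor-\lfloor K\log d\rfloor .$$

This differs from $K\log(t/d)$ by less than one. Let $k_0=\lfloor K\log s\rfloor$. Displacements in bins below $k_0$ have $t/d<s$, and those in bins above $k_0+1$ have $t/d>s$. We call those in the remaining two bins *doubtful* for the edgelet. They satisfy

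$$|\log(t/d)-\log s|<2/K.\tag{3.2}$$

Section 5.1 proves:

LEMMA 3.2. *The number of pairs consisting of an edgelet and a displacement doubtful for it is $O(L^{5/2}q^{3/2}\log L)$.*

3.3. *Proof of Theorem* 3.1. First let $L>q$. Fix one of the $q$ possible fractional parts $\rho$ of $u$, and write $u=u_0+\rho$. Define

$$\Gamma(x,m)=\sum_{t\ge1:\ \lfloor K\log t\rfloor=m}g(x,t).$$

The total of $g$ over bin $k$, as seen from $(u,0)$, is

$$\sum_{e=1}^{L}\Gamma\bigl(u_0+e,\;k+\lfloor K\log(e-\rho)\rfloor\bigr).$$

As a function of $(u_0,k)$ this is a correlation of two arrays of size $O(L)\times O(K\log L)$. It costs $O(LK\log^2L)$ operations. Within the same bound we form cumulative sums in $k$ and list the $L^2$ displacements by bin. These lists depend on $\rho$ but not on $u_0$.

For each edgelet, look up the cumulative sum of the bins below $k_0$. Then test the doubtful displacements one by one, adding those with $t/d<s$. The result is exact. By Lemma 3.2, the cost for the square is

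$$O\bigl(qLK\log^2L+q^2L^2+L^{5/2}q^{3/2}\log L\bigr)=O(L^{5/2}q^{3/2}\log^2L).$$

There are $n^2/L^2$ squares of side $L$. Summing over dyadic $L$ gives $O(n^{5/2}q^{3/2}\log^2n)=O(n\delta^{-3/2}\log^2n)$.

If $L\le q$, sort the lattice points by slope from each $(u,0)$ and merge them with the edgelets from that point. This costs $O(qL^3\log(2L)+q^2L^2)$ per square, and $O(N)$ in all. Tree pruning then gives $\hat f^*$. □

## 4. Families of edgelets.

We now seek a best edgelet without computing the analysis. Let $L\ge2$.

4.1. *Standard position.* Exchanging the two pieces of a split changes only the sign of $X$. So, after one of eight symmetries, we may take the smaller piece to lie below a line with

$$-1\le s\le0,\qquad 0<b\le(1-s)L/2.\tag{4.1}$$

Then $w(0,0)>0=w(L-1,L-1)$, so $D>0$. By treating $y$ and $-y$ in turn, it suffices to maximize $X$.

When $\delta=0$ we may also assume $b\ge1$. Indeed, if $b<1$, scale up $(b,s)$ until $b=1$ or $s=-1$. This only multiplies $w$ by a constant. If $s=-1$ and $b<1$, raising $b$ to $1$ has the same effect. In particular the maximum is attained, by compactness.

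The lines (4.1) with $b\le32$ form the *thin family*. We cover the rest by *regular families*, indexed by powers of two $64\le V\le U\le L$. Each is a rectangle of parameters $\theta=(b,c)$, and the piece is the region under a function $H_\theta$.

1. *Triangles:* $b,c\in[V/2,V]$ and $H_\theta(x)=b\,(1-xV/(cU))_+$.
2. *Trapezoids:* $U=L$, $b\in[V/2,V]$, $c\in[0,\min(V,L/2)]$ and $H_\theta(x)=b+(c-b)x/L$.

To see that these cover the rest of (4.1), round the height and the base of the piece up to powers of two $V$ and $U$.

Call a parameter *admissible* if its line is an edgelet. For $\delta=0$ all parameters are admissible. For $\delta>0$ the condition is $qb\in\mathbb Z$ and $qcU/V\in\mathbb Z$. A *cell* is a closed dyadic square of side at most one in the parameter rectangle. Whether a cell contains an admissible point can be decided in $O(1)$ operations.

We record three properties of a regular family, writing $|\theta|$ for the maximum norm. First, $H_\theta$ is supported in $[0,U]$, has slope at most $2$ in absolute value, and satisfies

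$$|H_\theta(x)-H_{\theta'}(x)|\le3|\theta-\theta'|.\tag{4.2}$$

Second, the area $A$ of the piece obeys $UV/8\le A\le\min(UV,3L^2/4)$. Third, a column has at most three gray pixels, so $r_i=\sum_jw(i,j)(1-w(i,j))$ lies in $[0,1]$. Since $V\ge64$, it follows that

$$D^2=A-\frac{A^2}{L^2}-\sum_{i<U}r_i\ \in\ \Bigl[\frac{UV}{64},\,UV\Bigr].\tag{4.3}$$

4.2. *Three tools.* The following lemmas are proved in Section 5. The first says that $X$ can be estimated cheaply at low precision. Let $M=\max|y^\circ|$.

LEMMA 4.1. *Fix a regular family. After $O(U^2\log U)$ operations of preprocessing, we can compute for any cell $Q$ of side $\tau$, in $O(\tau^{-2}\log n)$ operations, a random number $\hat X(Q)$ such that*

$$\sup_{\theta\in Q}|\hat X(Q)-X(\theta)|\le\varepsilon(\tau):=C_1M\tau\sqrt{U/V}\tag{4.4}$$

*with probability at least $1-n^{-20}$. Here $C_1$ is an absolute constant.*

The second says that few places need high precision. Let $X^*$ be the maximum of $X$ over the admissible points of a regular family. Let $\nu(\gamma)$ be the number of unit cells containing an admissible $\theta$ with $X(\theta)\ge X^*-\gamma$.

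LEMMA 4.2. *Under (1.1), for every $f$ and every $\gamma\ge0$,*

$$E\,\nu(\gamma)\le C\Bigl(1+\frac{\gamma^2V\log n}{\sigma^2}\Bigr)^2 .$$

The third finishes the search exactly.

LEMMA 4.3. *An exact maximizer of $X$ over the admissible points of a unit cell, or of the thin family, can be found in $O((L^2+qL)\log L)$ operations.*

## 5. Proofs of key lemmas.

5.1. *Proof of Lemma* 3.2. Let $\operatorname{div}(k)$ be the number of divisors of $k$. We use the following case of Shiu's theorem [18]. If $Z\ge2$, $Y\ge Z^{1/4}$, and $I\subset[1,Z]$ is an interval of length at most $Y$, then

$$\sum_{k\in I}\operatorname{div}(k)\le CY\log Z.\tag{5.1}$$

Let the edgelet run from $(u,0)$ to $(u+a_1/q,\,a_2/q)$, and put $m=qd$. The numbers $a_1,a_2,m$ are integers in $[1,qL]$. By (3.2),

$$|ma_2-qta_1|\le2q^2L^2/K=2q^{3/2}L^{1/2}.\tag{5.2}$$

Suppose first that the edgelet ends on the top side, so $a_2=qL$. Fix $(u,d)$, in one of $qL^2$ ways. By (5.2), the product $ta_1\le qL^2$ lies in an interval of length $4(qL)^{1/2}$. By (5.1), there are $O((qL)^{1/2}\log L)$ choices of $(t,a_1)$. This gives the stated bound.

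Suppose next that the edgelet ends on the right side. Fix the lattice point $(x,t)=(u+d,t)$, in one of at most $2L^2$ ways. Now $a_1=m+q(L-x)$, and (5.2) becomes

$$|m(a_2-qt)-q^2t(L-x)|\le2q^{3/2}L^{1/2}.$$

The pair $(m,a_2-qt)$ determines the edgelet, and its product has absolute value at most $q^2L^2$. By (5.1), there are $O(q^{3/2}L^{1/2}\log L)$ pairs with nonzero product. This again gives the stated bound.

A zero product requires $t|L-x|\le2L^{1/2}$, which holds for at most $9L$ lattice points. Each of these contributes at most $qL$ further pairs. □

5.2. *Proof of Lemma* 4.1. Let $F(i,t)$ be the integral of $y^\circ$ over the part of column $i$ below height $t$. It is $M$-Lipschitz in $t$. The preprocessing is Lemma 2.2 for this $F$.

Let $t=b+sx$ be the line at the center of $Q$, and put $\pi_i=\pi_i(\lfloor sU\rfloor,\lfloor b\rfloor)$. Then $|\pi_i-b-sx|\le6$ on column $i<U$. Hence

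$$T:=\langle y^\circ,w\rangle=R(\lfloor sU\rfloor,\lfloor b\rfloor)+\sum_{i<U}e_i,\qquad e_i=\int_i^{i+1}F(i,b+sx)\,dx-F(i,\pi_i),$$

with $|e_i|\le6M$. Any one $e_i$ or $r_i$ can be computed in $O(1)$ operations.

Estimate $\sum e_i$ and $\sum r_i$ from $C\tau^{-2}\log n$ independent uniformly chosen columns. By Hoeffding's inequality, with probability at least $1-n^{-20}$ the resulting estimates satisfy

$$|\hat T-T|\le M\tau U,\qquad|\hat D^2-D^2|\le\tau U .$$

The estimate of $\sum r_i$ lies in $[0,U]$, so $\hat D^2$ also lies in the interval (4.3). Put $\hat X(Q)=\hat T/\hat D$.

Let primes refer to any other point of $Q$. By (4.2), $\|w-w'\|_1\le3\tau U$. Thus $|T-T'|\le3M\tau U$ and $|D^2-D'^2|\le12\tau U$. Since $|T'|\le MUV$,

$$\Bigl|\frac{\hat T}{\hat D}-\frac{T'}{D'}\Bigr|\le\frac{CM\tau U}{(UV)^{1/2}}+MUV\,\frac{C\tau U}{(UV)^{3/2}},$$

which is (4.4). □

5.3. *Proof of Lemma* 4.2. We show that a barely detectable change in the data turns a near winner into the neighbor of a true winner. Only a bounded number of neighborhoods can hold the true winner.

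Put

$$r=\lfloor25\gamma^2V\log n/\sigma^2\rfloor+1 .$$

We must show $E\nu(\gamma)\le Cr^2$. There are at most $V^2$ unit cells, so we may assume $r\le V/192$. Group the unit cells into blocks of size $r\times r$, truncated at the sides of the rectangle. Fix a block $\mathcal B$ and a point $\theta_0\in\mathcal B$.

*Step 1: a dipole along the edge.* Let $I=[U/8,U/4]$. On $I$ every $H_\theta$ in the family is affine, with values in $[V/4,15L/16]$. For each column $i$ in $I$, put $m_i=\lfloor H_{\theta_0}(i)\rfloor$ and

$$h(i,j)=\begin{cases}+1,&m_i-12r\le j<m_i,\\-1,&m_i\le j<m_i+12r.\end{cases}$$

Put $h=0$ elsewhere. Since $12r\le V/16$, these pixels lie in the square. The array $h$ has mean zero and $\|h\|^2=3rU$. Integrating up each column gives

$$\langle h,w_\theta\rangle=\int_I\bigl(12r-|H_\theta(x)-m_{\lfloor x\rfloor}|\bigr)_+\,dx.\tag{5.3}$$

Note that $|H_{\theta_0}(x)-m_{\lfloor x\rfloor}|\le3$.

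Let $\eta=3r|I|/\sqrt{UV}$. For $\theta\in\mathcal B$, (4.2) shows that the integrand in (5.3) is at least $6r$. By (4.3),

$$\langle h,w_\theta\rangle/D_\theta\ge2\eta,\qquad\theta\in\mathcal B.\tag{5.4}$$

*Step 2: distant edges gain little.* Let $\Delta=\max_I|H_\theta-H_{\theta_0}|$. The slopes and intercepts satisfy $U|s-s_0|\le16\Delta$ and $|b-b_0|\le3\Delta$. For trapezoids $c=b+sU$. For triangles $c=bV/(|s|U)$, with $|s|U\in[V/2,2V]$. In either case $|\theta-\theta_0|\le70\Delta$.

Put $C_2=70\cdot1920$, and suppose $|\theta-\theta_0|\ge C_2r$. Then $\Delta\ge1920r$. The integrand in (5.3) vanishes unless $|H_\theta-H_{\theta_0}|\le15r$. If this inequality holds anywhere on $I$, the affine function $H_\theta-H_{\theta_0}$ has slope at least $\Delta/(2|I|)$ in absolute value. So it holds on a set of length at most $60r|I|/\Delta$. By (4.3),

$$\frac{\langle h,w_\theta\rangle}{D_\theta}\le12r\cdot\frac{60r|I|}{\Delta}\cdot\frac8{\sqrt{UV}}\le\eta,\qquad|\theta-\theta_0|\ge C_2r.\tag{5.5}$$

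*Step 3: change of measure.* Let $h'$ be the positive multiple of $h$ with norm $\sigma/\sqrt{\log n}$. For $h'$, (5.4) and (5.5) hold with $\eta$ replaced by

$$\eta'=\frac{\sqrt3}{8}\,\sigma\sqrt{\frac r{V\log n}}>\gamma .$$

Let $G_{\mathcal B}$ be the set of data arrays for which $\mathcal B$ contains an admissible point with $X\ge X^*-\gamma$. Let $G^*_{\mathcal B}$ be the set for which every admissible maximizer lies within $C_2r$ of $\theta_0$.

Suppose $y\in G_{\mathcal B}$, and add $h'$ to $y$. Some admissible point of $\mathcal B$ now has value at least $X^*-\gamma+2\eta'$. Every distant admissible point has value at most $X^*+\eta'$, which is smaller. Hence $y+h'\in G^*_{\mathcal B}$.

The likelihood ratio of the law of $y+h'$ to that of $y$, evaluated at $y+h'$, is

$$\exp\Bigl(\frac Z{\sqrt{\log n}}+\frac1{2\log n}\Bigr),\qquad Z\sim N(0,1).$$

It is less than $13$ unless $Z>2\sqrt{\log n}$. Therefore

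$$P(y\in G_{\mathcal B})\le P(y+h'\in G^*_{\mathcal B})\le13\,P(y\in G^*_{\mathcal B})+n^{-2}.$$

An array belongs to $G^*_{\mathcal B}$ for at most $C$ blocks, and there are at most $n^2$ blocks. So $\sum_{\mathcal B}P(y\in G_{\mathcal B})\le C$. Each block has at most $r^2$ unit cells. □

5.4. *Proof of Lemma* 4.3. In the coordinates $(b,s)$, a unit cell or the thin family is a convex polygon with a bounded number of sides. As $(b,s)$ ranges over it, $\xi(p)$ can change sign at only $O(L)$ lattice points, and these can be listed directly. For a unit cell they lie in the bottom row or, by (4.2), within vertical distance $3$ of a fixed $H_\theta$. For the thin family they have $p_2\le32$.

The corresponding $O(L)$ lines $b+sp_1=p_2$ are distinct. They cut the polygon into faces with $O(L^2)$ edges in all. This arrangement is built in $O(L^2\log L)$ operations by sorting the crossings.

By (2.2), on each face the quantities

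$$2s\langle y^\circ,w\rangle,\qquad2s\langle1,w\rangle,\qquad4s^2\|w\|^2$$

are polynomials in $(b,s)$ of degree at most four. Compute them on one face in $O(L^2)$ operations. Crossing an edge affects at most four pixels, so the polynomials on all faces follow at $O(1)$ operations per edge.

Suppose $\delta=0$, and triangulate the faces. The function $X$ is continuous, and for $s\ne0$ it is determined by the three polynomials. Its graph over each closed triangle is therefore a semialgebraic set of bounded complexity. A highest point of such a set is found in $O(1)$ operations [3].

Suppose $\delta>0$. There are $O(q)$ admissible values of $b$. Compute once the contribution of the pixels none of whose corners can change sign. For each $b$, sort the $O(L)$ values of $s$ at which a sign changes, and sweep through them. Between consecutive values, the points $s=0$ and the roots of one polynomial of bounded degree divide the range into $O(1)$ intervals on which $X$ is monotone. On each interval we test the first and last admissible slopes, found by rounding the other endpoint of the edgelet. This costs $O(L\log L)$ for each $b$. □

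## 6. Fast elimination.

ALGORITHM (Best edgelet of a square). Do the following for each of the eight symmetries and for both $y$ and $-y$.

- Search the thin family by Lemma 4.3.
- For each regular family:
  - Initialize: do the preprocessing of Lemma 4.1, list the unit cells, and set $\tau=1$.
  - Estimate: compute $\hat X(Q)$ for each listed cell, using fresh samples.
  - Eliminate: drop $Q$ if $\hat X(Q)$ is more than $2\varepsilon(\tau)$ below the largest estimate on the list.
  - Refine: if $\tau^{-2}<U$, replace each survivor by those of its four children that contain admissible points, halve $\tau$, and return to Estimate.
  - Finish: apply Lemma 4.3 to each unit cell containing a survivor.

Return the best edgelet found.

Write $\kappa=(1+\|f\|_\infty/\sigma)^4$. The algorithm does not use $\sigma$ or $\|f\|_\infty$.

THEOREM 6.1. *For every array $y$, the algorithm returns a best edgelet with probability at least $1-n^{-15}$. It never uses more than $CL^2(L^2+qL)\log^3n$ operations. Under (1.1), its expected cost is at most*

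$$C\kappa\,(L^2+qL)\log^7n .$$

PROOF. Regular families occur only if $n\ge64$. There are at most $16(\log_2n)^2$ of them, counting symmetries and signs, and each calls for at most $2n^3$ estimates. This makes at most $n^5$ estimates. So with probability at least $1-n^{-15}$ they all obey (4.4).

Assume that they do, and fix a family. Every listed cell contains an admissible point, so its estimate is at most $X^*+\varepsilon(\tau)$. A listed cell containing an admissible maximizer has estimate at least $X^*-\varepsilon(\tau)$, so it survives. By induction the maximizers are never lost, and the output is correct. It follows also that

$$X\ge X^*-4\varepsilon(\tau)\quad\text{throughout every surviving cell.}\tag{6.1}$$

The worst-case bound is the cost when nothing is eliminated. Here we use $\tau^{-2}\le2U$, which holds in every round.

Now assume (1.1). Outside an event of probability at most $n^{-16}$,

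$$M\le M_0:=2\|f\|_\infty+12\sigma\sqrt{\log n}.$$

By the worst-case bound, this event and the failure of (4.4) contribute only $O(L^2+qL)$ to the expected cost. We exclude both.

Put $\Lambda=M_0^2\log n/\sigma^2$ and $\gamma_\tau=4C_1M_0\tau\sqrt{U/V}$. By (6.1), the survivors of side $\tau$ lie in at most $\nu(\gamma_\tau)$ unit cells. Since $\Lambda\ge1$ and $\tau^2U\ge1/2$, Lemma 4.2 gives

$$E\,\nu(\gamma_\tau)\le C\Lambda^2\tau^4U^2.\tag{6.2}$$

A unit cell holds at most $\tau^{-2}$ survivors, and each survivor costs $O(\tau^{-2}\log n)$ in the next round. The powers of $\tau$ cancel against (6.2). Thus *every round has expected cost* $O(\Lambda^2U^2\log n)$. The preprocessing and the first round obey the same bound.

There are $O(\log n)$ rounds, and the sum of $U^2$ over the families is $O(L^2\log n)$. So the rounds cost $O(\Lambda^2L^2\log^3n)$ in all.

In the last round $\tau^2U\le1$. By (6.2), the step Finish treats $O(\Lambda^2)$ unit cells per family on average. Its total cost, with that of the thin families, is $O(\Lambda^2(L^2+qL)\log^3n)$. Finally, $\Lambda^2\le C\kappa\log^4n$. □

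## 7. Main result.

Say that $f$ is an *edge image with constant* $B\ge1$ if, for each $j$, it is constant on all but at most $B2^j$ of the dyadic squares of side $2^{-j}$. The horizon and star-shaped classes of [8] consist of such images, with $B$ depending only on the class; see Lemmas 5.4 and 8.10 there.

THEOREM 7.1. *There is a randomized algorithm which, for every array $y$ and every $\lambda\ge0$, returns an exact minimizer of (1.2) with probability at least $1-n^{-12}$. Under (1.1), for every bounded $f$, its expected number of operations is at most*

(i) $C\kappa\,n^2\log^8n$ *if $\delta=0$;*

(ii) $C\kappa\,n\delta^{-1}\log^8n$ *if $\delta>0$;*

(iii) $CB\kappa\,(n^2+\delta^{-1})\log^8n$ *if $\delta>0$, $f$ is an edge image with constant $B$, and $\lambda\ge64\sigma^2\log n$.*

The penalty prescribed in [8], (7.1), meets the condition in (iii). So for $\delta=n^{-\beta}$, $4/3<\beta\le2$, the very estimator analyzed there can be computed on those image classes in time nearly linear in the number of pixels.

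PROOF. On each square with $L\ge2$, run the algorithm of Section 6 with $\delta=0$. If the required resolution is positive, run it again at that resolution, but only where the first run found $X^2>\lambda$. On the other squares no split can improve (1.2), provided the first run was correct. Then prune the tree. There are fewer than $n^2$ runs, so the error probability is at most $n^{-12}$.

By Theorem 6.1 the expected cost is at most

$$C\kappa\log^7n\sum_{L\ \mathrm{dyadic}}\frac{n^2}{L^2}(L^2+qL)\le C\kappa\,(n^2\log n+n^2q)\log^7n.$$

This proves (i), and also (ii), since $n^2q=n/\delta$ when $\delta>0$.

For (iii), the first runs are covered by (i). There are at most $Bn/L$ squares of side $L$ on which $f$ is not constant. The second runs on these have total expected cost at most $CB\kappa(n^2+nq\log n)\log^7n$, and $nq=\delta^{-1}$.

It remains to show that a second run is rare where $f$ is constant. On such a square $X=\langle z,\psi\rangle$, with $\psi=w^\circ/D$. For lines (4.1) with $b\ge1$ we have $w(0,0)\ge1/2$ and $w(L-1,L-1)=0$, so $D^2\ge1/8$. Hence

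$$\|\psi-\psi'\|\le C\|w-w'\|_1\le C\bigl(n|b-b'|+n^2|s-s'|\bigr).$$

The unit vectors $\psi$ therefore have a $1/n$-net with $O(n^6)$ elements. With probability $1-O(n^{-12})$, we have $|\langle z,\psi\rangle|\le6\sigma\sqrt{\log n}$ on the net and $\|z\|\le2\sigma n\sqrt{\log n}$. Then $X^2\le64\sigma^2\log n\le\lambda$ for every split, and no second run occurs. By the worst-case bound of Theorem 6.1, all such squares together add $O(1+q)$ to the expected cost. □

## 8. Discussion.

8.1. *Remarks.*

8.1.1. *The premise itself.* Apply Lemma 2.2 to cumulative column sums, with lines in the position (4.1). In $O(N\log N)$ operations this gives, for every edgelet, the exact sum of $y$ over a region whose boundary is within six pixels of that edgelet. Subdividing the pixels first reduces six to any fixed positive number. So the Major Premise holds with a uniform geometric error bound.

8.1.2. *Line integrals.* The derivative of $\langle y,w\rangle$ in $b$ is the integral of $y$ along the edgelet, divided by $\sqrt{1+s^2}$. By (2.2) it too is a combination of half-plane sums. Theorem 3.1 therefore also gives the exact integrals along all edgelets.

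8.1.3. *Limitations.* We have not optimized the constants or the logarithms, and we make no claim about running times at practical image sizes. We do not know whether the exponent $5/2$ is best possible. The factor $\kappa$ grows as $\sigma\to0$, and we do not know whether an exact best edgelet can be found in nearly linear time for arbitrary noiseless data.

8.2. *Relations to other work.*

8.2.1. *Fast Radon and Hough transforms.* The known transforms of nearly linear cost alter either the lines or the image. Brady [6] sums along paths whose distance from a line can grow like $\log n$. Kazimirov and Nikolaev [13] keep the distance bounded at cost $O(n^2\log^3n)$. Averbuch et al. [2] use a trigonometric interpolant of the image.

For exact digital straight lines, Khanipov [14] obtained $O(n^3/\log n)$ and Nikolaev et al. [17] obtained $O(n^{8/3})$. These two schemes use only additions, while ours uses Fourier transforms.

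8.2.2. *Friedrich–Demaret–Führ–Wicker.* The closest work on the estimator itself is [10]. It uses cumulative moment tables to fit digital wedges at a cost of about $n^2$ per direction. This is efficient for a short list of directions, but pixel accuracy on the largest squares already needs about $n$ of them.

8.2.3. *Range searching and discrepancy.* Sums of $m$ weighted points over $k$ half-planes cost about $(mk)^{2/3}+m+k$ operations [16]. With Section 3.1 this gives $(n/\delta)^{4/3}+\delta^{-2}$, the earlier bound in our table. Theorem 3.1 improves its exponent for $\delta=n^{-\beta}$ whenever $1\le\beta<2$.

Optimizing over all half-planes by traversing the dual arrangement, as in [7], costs about $m^2=n^4$. Matheny and Phillips [15] approximate the largest half-plane discrepancy to within $\varepsilon m$ in about $m+\varepsilon^{-2}$ operations. In nearly linear time this leaves an error of about one row of pixels, which is the precision of our first round.

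8.2.4. *Sources of the methods.* The identity behind Lemma 2.2 is Bluestein's [5]. Logarithmic coordinates are known to turn the Radon transform into a convolution [1]. Rounding logarithms, convolving, and repairing the borderline terms is a device used for prime counting by Hirsch, Kessler and Mendlovic [12].

Section 6 is a form of successive elimination [9], run on a hierarchy of cells. Grill, Valko and Munos [11] analyze such a search for the maximum of a Brownian path by counting near-maximizers. Studying an arbitrary input plus noise is the smoothed analysis of Spielman and Teng [19], and Beier and Vöcking [4] used noise to separate an optimum from its rivals. Here the argument needs the precise rate in Lemma 4.2: for every image, the contenders thin out as fast as the cost of examining them grows.

## REFERENCES

[1] ANDERSSON, F. (2005). Fast inversion of the Radon transform using log-polar coordinates and partial back-projections. *SIAM J. Appl. Math.* **65** 818–837.

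[2] AVERBUCH, A., COIFMAN, R. R., DONOHO, D. L., ISRAELI, M., SHKOLNISKY, Y. and SEDELNIKOV, I. (2008). A framework for discrete integral transformations II: the 2D discrete Radon transform. *SIAM J. Sci. Comput.* **30** 785–803.

[3] BASU, S., POLLACK, R. and ROY, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

[4] BEIER, R. and VÖCKING, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** 855–881.

[5] BLUESTEIN, L. I. (1970). A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* **18** 451–455.

[6] BRADY, M. L. (1998). A fast discrete approximation algorithm for the Radon transform. *SIAM J. Comput.* **27** 107–119.

[7] DOBKIN, D. P., EPPSTEIN, D. and MITCHELL, D. P. (1996). Computing the discrepancy with applications to supersampling patterns. *ACM Trans. Graphics* **15** 354–376.

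[8] DONOHO, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* **27** 859–897.

[9] EVEN-DAR, E., MANNOR, S. and MANSOUR, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7** 1079–1105.

[10] FRIEDRICH, F., DEMARET, L., FÜHR, H. and WICKER, K. (2007). Efficient moment computation over polygonal domains with an application to rapid wedgelet approximation. *SIAM J. Sci. Comput.* **29** 842–863.

[11] GRILL, J.-B., VALKO, M. and MUNOS, R. (2018). Optimistic optimization of a Brownian. *Adv. Neural Inform. Process. Syst.* **31**.

[12] HIRSCH, D., KESSLER, I. and MENDLOVIC, U. (2022). Computing $\pi(N)$: an elementary approach in $\tilde O(\sqrt N)$ time. arXiv:2212.09857.

[13] KAZIMIROV, D. and NIKOLAEV, D. (2025). A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231.

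[14] KHANIPOV, T. M. (2018). Ensemble computation approach to the Hough transform. arXiv:1802.06619.

[15] MATHENY, M. and PHILLIPS, J. M. (2021). Approximate maximum halfspace discrepancy. In *Proc. 32nd Internat. Symp. Algorithms and Computation*.

[16] MATOUŠEK, J. (1993). Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.* **10** 157–182.

[17] NIKOLAEV, D., ERSHOV, E., KROSHNIN, A. et al. (2023). On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. *Mathematics* **11** 3336.

[18] SHIU, P. (1980). A Brun–Titchmarsh theorem for multiplicative functions. *J. Reine Angew. Math.* **313** 161–170.

[19] SPIELMAN, D. A. and TENG, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.
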